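# The Regret of Nyström Online Gradient Descent with Support Vectors as Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström Online Gradient Descent (NOGD) builds a rank-$k$ feature map from the first $B$ support vectors of a stream. Its known regret rates rest on bounds for uniformly sampled landmarks, although support vectors are selected by the learner's own losses. In this paper, we ask what this selection costs, and answer with matching upper and lower bounds for the hinge loss on i.i.d. streams of length $T$. With the standard step size $1/\sqrt T$, the worst-case regret stays at $\Theta(T^{3/4})$ for all budgets between $T^{1/2}$ and $T^{3/4}$. With the customary rank $k=B/5$, it stalls again at $\Theta(T^{2/3})$ for all budgets between $T^{5/6}$ and $T/4$. The quoted bound $O(\sqrt T+T/\sqrt B)$ is therefore false, even for the Gaussian kernel. Among all step sizes, budgets $B\le T/4$ and ranks $k\le B/2$, the best achievable order is exactly $T^{3/5}$.

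**Keywords:** online learning, Nyström method, support vectors, regret lower bounds

## 1. Introduction

A kernel-based online learner usually stores every example on which it suffers a loss, so its cost grows with the stream. Lu et al. (2016) proposed to avoid this growth by passing to an explicit feature map. Their NOGD algorithm runs kernel gradient descent with step size $\eta$ until it holds $B$ support vectors. It then takes them as Nyström landmarks, keeps $k$ principal directions, and learns a linear model from there on.

The usual rates for NOGD treat these landmarks as a uniform sample. They are not one, even on i.i.d. data. The first $\lceil1/\eta\rceil$ examples always have positive hinge loss. After that, a group of examples whose margin is slightly above one contributes no further landmarks, however frequent it is. This may look harmless, since the group is already classified correctly. We ask: *what is the regret of NOGD with the landmarks that it actually selects?*

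We find two separate costs. First, the budget can run out before the learner needs the neglected group, which gives a plateau at $T^{3/4}$. Second, the learner can keep the group above the margin by moving along a direction of very small variance. Truncation then deletes that direction, which gives a plateau at $T^{2/3}$. Our upper bound shows that nothing worse can happen.

Section 2 discusses earlier work and Section 3 states the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 compares parameter settings, and Section 7 concludes.

## 2. Related Work

Two lines of research bear on our question: budgeted online learning and Nyström approximation.

The closest work is Theorem 2 of Lu et al. (2016). It bounds a regularized regret by the spectral error of the approximate kernel matrix. Rates are then obtained from bounds for randomly sampled columns (Cortes et al., 2010; Yang et al., 2012). Later papers list the hinge-loss regret of NOGD as $O(\sqrt T+T/B)$ (Li and Liao, 2023) or $O(\sqrt T+T/\sqrt B)$ (Liao et al., 2024). We study this unregularized regret, which corresponds to the updates in the original pseudocode. The rate $T/\sqrt B$ is attained by a method that removes support vectors (Zhao et al., 2012), and is the general worst-case lower bound under a memory budget (Li and Liao, 2022). Table 1 compares it with the true rates of NOGD.

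| Budget | Quoted bound | True order, $k=B$ | True order, $k=\lfloor B/5\rfloor$ |
|---|---|---|---|
| $5\le B\le T^{1/2}$ | $T/\sqrt B$ | $T/\sqrt B$ | $T/\sqrt B$ |
| $T^{1/2}\le B\le T^{3/4}$ | $T/\sqrt B$ | $T^{3/4}$ | $T^{3/4}$ |
| $T^{3/4}\le B\le T^{5/6}$ | $T/\sqrt B$ | $T^{3/2}/B$ | $T^{3/2}/B$ |
| $T^{5/6}\le B\le T/4$ | $T/\sqrt B$ | $T^{3/2}/B$ | $T^{2/3}$ |

Table 1: Worst-case regret of NOGD on i.i.d. streams for $\eta=1/\sqrt T$.

The Nyström method (Williams and Seeger, 2000) has been analyzed for the hinge loss with landmarks chosen without labels (Della Vecchia et al., 2024). Al et al. (2018) select landmarks by their margins and report gains in batch experiments. Si et al. (2018) observe that early landmarks may be unrepresentative, and update them by online clustering. To our knowledge, no earlier regret rate accounts for the selection rule of NOGD.

Our proofs use several known tools: the gradient descent inequality (Zinkevich, 2003), online-to-batch conversion (Cesa-Bianchi et al., 2004) in a stopping-time form, exponential drift bounds (Hajek, 1982), and the perturbation argument of Davis and Kahan (1970).

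## 3. Nyström Online Learning for Binary Classification

### 3.1 Problem Formulation

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. The examples $(x_t,y_t)$ are i.i.d., with $y_t\in\{-1,+1\}$. Write $\ell_t(f)=(1-y_tf(x_t))_+$ and $R(f)=\mathbb E\,\ell_t(f)$. For $U\ge1$, the regret of a sequence of models $f_t$ is
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^T\ell_t(f_t)-\min_{\|f\|\le U}\sum_{t=1}^T\ell_t(f)\Big].$$
We use the following consequence of symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Chapter 26). For every 1-Lipschitz $u:\mathbb R\to\mathbb R$,
$$\mathbb E\sup_{\|f\|\le U}\sum_{t=1}^j\big[\mathbb E\,u(yf(x))-u(y_tf(x_t))\big]\le2U\sqrt j.\tag{1}$$

### 3.2 Nyström Online Gradient Descent

Let $0<\eta\le1$ and $1\le k\le B\le T$.

**Algorithm 1** NOGD (Lu et al., 2016), in functional form

1. Set $f_1=0$. Whenever $\ell_t(f_t)>0$, add $\eta y_t\kappa(x_t,\cdot)$ to the model and store $x_t$. This *first phase* ends when $B$ landmarks $\hat x_1,\dots,\hat x_B$ are stored.
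2. Let $K$ be their kernel matrix. Let $V$ consist of the functions $\sum_i\alpha_i\kappa(\hat x_i,\cdot)$ with $\alpha$ in the span of $k$ leading eigenvectors of $K$. Apply the orthogonal projection $P$ onto $V$ to the model.
3. From then on, add $\eta y_tP\kappa(x_t,\cdot)$ whenever $\ell_t(f_t)>0$.

Step 2 reads the inverse in the original initialization as a pseudoinverse. Our bounds are expressed through
$$m=\min\{B,\lceil1/\eta\rceil\},\qquad \mu=B/k,\qquad \chi=\mathbf 1\{k<B\},$$
$$\Psi=\min\Big\{1,\ \ U\sqrt{\mu/m},\ \ \frac{U^2}{\eta B}+\chi\,(U\eta\mu)^{2/3}\Big\}.$$

## 4. Theoretical Analysis: Upper Bound

We begin with two lemmas about the projection.

**Lemma 1** *If $f=\sum_i\alpha_i\kappa(\hat x_i,\cdot)$, then $\|f-Pf\|\le\chi\sqrt\mu\,\|\alpha\|$. Moreover, there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le3\sqrt{\mu/m}$ such that, whenever the first phase ends,*
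$$R(Pf)\le R(f)+\Gamma\|f-Pf\|\qquad\text{for all }f\in\mathcal H.$$

**Proof** Since $\operatorname{tr}K\le B$, each discarded eigenvalue is at most $\mu$, and none is discarded when $k=B$. This proves the first claim. It also gives $\sum_ir(\hat x_i)^2\le\mu\|r\|^2$ for every $r\perp V$.

Since $\|f_t\|\le\eta(t-1)$, the first $m$ examples are landmarks. Hence $\frac1m\sum_{t\le m}|r(x_t)|\le\sqrt{\mu/m}\,\|r\|$ for $r\perp V$. Define
$$\Gamma=\sqrt{\mu/m}+\sup_{\|r\|\le1}\Big(\mathbb E|r(x)|-\frac1m\sum_{t\le m}|r(x_t)|\Big).$$
For $r=f-Pf$ we get $R(Pf)-R(f)\le\mathbb E_x|r(x)|\le\Gamma\|r\|$, and (1) bounds $\mathbb E\Gamma$. ∎

**Lemma 2** *Let $\sigma\le B$ and $h\in\mathcal H$. Put $h_t=h$ in the first phase and $h_t=Ph$ afterwards. On every sample path, for all $T'\ge\sigma$,*
$$\sum_{t=\sigma}^{T'}\big(\ell_t(f_t)-\ell_t(h_t)\big)\le\frac{\|f_\sigma-h\|^2}{2\eta}+\frac\eta2(T'-\sigma+1).$$

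**Proof** By convexity, the gradient step of round $t$ decreases the squared distance to $h_t$ by at least $2\eta(\ell_t(f_t)-\ell_t(h_t))-\eta^2$. After the first phase this uses $f_t-h_t\in V$. Projecting both the model and $h$ does not increase their distance, so the inequalities telescope. ∎

**Theorem 1** *For every kernel and distribution as above,*
$$\mathrm{Reg}\le\frac{2U^2}\eta+2\eta T+5T\Psi.$$

**Proof** Let $f^*$ minimize $R$ over the ball of radius $U$. By (1) and $2U\sqrt T\le U^2/\eta+\eta T$, it suffices to show
$$\mathbb E\sum_{t=1}^T\big(\ell_t(f_t)-R(f^*)\big)\le\frac{U^2}{2\eta}+\eta T+5T\Psi.\tag{2}$$
Below, $h_t$ is always determined before round $t$, so $\ell_t(h_t)$ has conditional mean $R(h_t)$. Lemma 2 with $\sigma=1$ and $h=0$ gives the first entry of $\Psi$. With $h=f^*$, Lemmas 1 and 2 give the second.

For the third entry, we may assume that $B\ge1/\eta$ and that $Y=(U\eta\mu)^{2/3}\le1$. The idea is to compare with an early iterate, which the projection changes little.

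Fix $j\le B$. Let $\Delta_t$ be the squared distance from $f^*$ to the $t$-th iterate of gradient descent without a budget. This iterate equals $f_t$ for $t\le B$. Put $M_t=\Delta_t/(j-t+1)$, and let $\sigma$ be the first $t\le j$ with
$$R(f_t)-R(f^*)\le\frac\eta2+\frac{M_t}{2\eta}.$$
If this fails at round $t$, the conditional expectation given the earlier rounds satisfies
$$\mathbb E_t\Delta_{t+1}\le\Delta_t-2\eta\big(R(f_t)-R(f^*)\big)+\eta^2<(j-t)M_t.$$
This is impossible for $t=j$, so $\sigma$ exists. It also shows that $M_{t\wedge\sigma}$ is a supermartingale, whence $\mathbb EM_\sigma\le U^2/j$.

Apply Lemma 2 with $h=f^*$ to the rounds before $\sigma$, and with $h=f_\sigma$ to the remaining rounds. The coefficient vector of $f_\sigma$ has norm at most $\eta\sqrt j$. For $t\ge\sigma$, Lemma 1 therefore gives
$$R(h_t)-R(f^*)\le\frac\eta2+\frac{M_\sigma}{2\eta}+\chi\eta\sqrt{j\mu}\,\Gamma.$$
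The right side is nonnegative and $m\ge1/\eta$. Thus the left side of (2) is at most
$$\frac{U^2}{2\eta}+\eta T+T\Big(\frac{U^2}{2\eta j}+3\chi\eta^{3/2}\mu\sqrt j\Big).$$
If $\chi=0$, take $j=B$. Otherwise take $j=\min\{B,\lceil U^2/(\eta Y)\rceil\}$. The bracket is then at most $U^2/(2\eta B)+(\frac12+3\sqrt2)Y$, which proves (2). ∎

## 5. Theoretical Analysis: Lower Bound

In this section $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$. Other bandwidths follow by rescaling.

**Theorem 2** *There are absolute constants $c,\eta_0>0$ with the following property. Let $U\ge5$ and $B\le T/4$, and let $k=B$ or $k\le B/2$.*

*(i) For every $\eta\le1$, some distribution gives $\mathrm{Reg}\ge c(\min\{T,1/\eta\}+\eta T)$.*

*(ii) If $\eta\le\eta_0$ and $B\le\eta^{-3}$, some finitely supported distribution in some dimension gives $\mathrm{Reg}\ge cT\Psi$.*

Part (i) is elementary. For part (ii), we construct a distribution for which $V$ contains no good predictor with probability at least $1/2$.

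### 5.1 Problem Settings

Fix $\delta=10^{-8}$. We then choose, in this order, absolute constants $\theta\le\delta^4$ small enough, $B_0$ large enough, and $\eta_0$ small enough. The letter $C$ denotes constants that depend only on $\delta$. A last parameter $\omega>0$ is chosen after everything else, including $U,B,k,\eta$. The notation $o(1)$ refers to $\omega\to0$.

Put $\Psi_1=U^2/(\eta B)$ and $\Psi_2=\min\{1,(U\eta\mu)^{2/3}\}$. We use three cases:

- **(a)** For any $k$, let $\varepsilon=\theta\min\{1,U/\sqrt m,\Psi_1\}$.
- **(b)** For $k\le B/2$ and $B\ge B_0$, let $\varepsilon=\theta\min\{1,U\sqrt{\mu/m},\Psi_1\}$.
- **(c)** For $k\le B/2$ and $\Psi_2\ge\Psi_1/\theta^3$, let $\varepsilon=\theta\Psi_2$.

One of them always gives $\varepsilon=\Omega(\Psi)$. If $k=B$, use (a). If (c) applies, then $\Psi\le2\Psi_2$. Otherwise $\Psi\le2\theta^{-3}\min\{1,U\sqrt{\mu/m},\Psi_1\}$. In that case use (b) if $B\ge B_0$, and use (a) if $B<B_0$, since then $\mu<B_0$.

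Define
$$g=\frac{5\varepsilon}U,\qquad n=\frac{\varepsilon}{\eta g^2},\qquad s=\begin{cases}g&\text{in (a), (b)},\\(g^2\varepsilon)^{1/4}&\text{in (c)},\end{cases}\qquad\tau=\frac{g^2}s.$$
Let $q=1$ in (a), and $q=1+\lfloor\min\{\mu,1/\eta\}/1000\rfloor$ otherwise. Substitution gives, in all cases,
$$\tau\le g\le s,\qquad g\le\varepsilon,\qquad s^2\le\varepsilon^{3/2},\qquad n\ge1/\eta,\qquad ms^2\le C\theta q.\tag{3}$$
Since $n=\Psi_1B/(25\varepsilon)$, we have $B\le25\theta n$ in (a) and (b). In (c),
$$B\ge n/\theta^2,\qquad\tau^2\le g^2\sqrt\varepsilon,\qquad(g/s)^4n=1/\eta,\qquad n\tau^2=s^2/\eta\le ms^2.\tag{4}$$

**The distribution.** Each support point has a *center* $p\in\mathbb R^2$ and a *level* $L\ge2$. Its first two coordinates are $p$. It has one further nonzero coordinate, used by no other point, whose positive value is chosen so that $\|x\|^2=2\ln L$. Distinct points therefore satisfy
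$$\kappa(x,x')=\frac{e^{\langle p,p'\rangle}}{LL'}.\tag{5}$$
A *cloud* is a set of equally likely points with a common center and level. Table 2 lists four clouds. Each has $\lceil1/\omega\rceil$ points, except that $Z$ has $\lfloor1/g^2\rfloor$ points in (a).

| Cloud | Center | Level | $\Pr(y=+1)$ | Mass |
|---|---|---|---|---|
| $O$ | $(0,0)$ | $2$ | $2/3$ | $\delta^3$ |
| $N$ | $(g,-\tau)$ | $3$ | $1/2$ | $\pi_N=\min\{\delta,n/(\theta B)\}$ |
| $W$ | $(g,-\tau)$ in (a), (b); $(g,\tau)$ in (c) | $2+3\varepsilon$ | $1$ | $\delta^3$ |
| $Z$ | $(0,0)$ in (a); $(0,s)$ in (b), (c) | $2+\varepsilon$ | $1$ | $\delta^5$ |

Table 2: The four clouds.

The remaining mass, at least $0.99$, is shared equally by $100k$ single points called *sites*. Sites have center $0$, level $1/\omega$ and uniformly random labels.

The roles are as follows. Updates on $W$ keep $Z$ above the margin, so $Z$ supplies few landmarks. The sites fill the leading eigenspace. Truncation then removes the directions that separate $Z$ from $O$ and $W$ from $N$.

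For a combination $f=\sum_i\alpha_i\kappa(x_i,\cdot)$ of support points and a cloud $X$, define
$$F(p)=\sum_i\frac{\alpha_i}{L_i}e^{\langle p_i,p\rangle},\qquad v=F(0),\qquad b_X=\sum_{x_i\in X}\frac{\alpha_i}{L_X},$$
$$\Lambda_X=F(p_X)-v=\sum_{X'\in\{N,W,Z\}}b_{X'}\big(e^{\langle p_X,p_{X'}\rangle}-1\big).\tag{6}$$
Call a point *fresh* if it is not among the $x_i$. By (5), $f=(v+\Lambda_X)/L_X$ at the fresh points of $X$. At a site with total coefficient $a$, we have $f=(1-\omega^2)a+\omega v$.

**Lemma 3** *Some $f^*$ with $\|f^*\|\le U$ minimizes $R$ over all functions. If at least half of each cloud is fresh for $f$, then each of the following implies $R(f)-R(f^*)\ge\delta^5\varepsilon/24$:*

- *$\min\{\Lambda_W,\Lambda_Z\}\le\varepsilon/2$;*
- *$|v|>3$;*
- *$|f|>500k$ at some site.*

**Proof** The function $e^{-\|x\|^2/2}(2+\langle w,x\rangle)$ has squared norm $4+\|w\|^2$ in $\mathcal H$ (Steinwart et al., 2006). Let $f^*$ be this function for $w=(U/5)(4\mathbf e_1+\mathbf e)$. In (b) and (c), $\mathbf e=\mathbf e_2$. In (a), $\mathbf e$ is $g$ times the sum of the private coordinate vectors of $Z$. In both cases $\|\mathbf e\|\le1$, so $\|f^*\|^2\le4+17U^2/25\le U^2$.

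The value $Lf^*(x)=2+\langle w,x\rangle$ equals $2$ on $O$ and on the sites, and lies in $[2,3]$ on $N$. It is at least $L$ on $W$ and $Z$. Hence $f^*$ minimizes the conditional hinge risk at every point.

The conditional excess risk of $f$ is at least $|v-2|/6$ at fresh points of $O$. It is at least $(2+\varepsilon-v-\Lambda_X)_+/3$ at fresh points of $X\in\{W,Z\}$. Thus
$$R(f)-R(f^*)\ge\frac{\delta^5}{12}\big(|v-2|+(2+\varepsilon-v-\Lambda_X)_+\big),$$
which handles the first two conditions. For the third, a site has mass at least $0.99/(100k)$ and conditional excess risk at least $(|f|-1)/2$. ∎

### 5.2 The Selected Landmarks

Let $m_X$ be the number of landmarks from cloud $X$, and let $m_*=\min\{m_O,m_N\}$.

**Lemma 4** *With probability at least $1/2$, the first phase ends within $3B$ rounds and the following holds. In (a), $m_Z\le1/(4g^2)$. In (b) and (c), the cloud landmarks are distinct, at least $k$ sites are each stored at least $q$ times, $m_*\ge1$, and*
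$$m_W\le\min\{\delta m_N,20m_*\},\quad m_Z\le\delta(g/s)^4m_*,\quad m_W\|p_W-p_N\|^2\le\delta q,\quad m_Zs^2\le\delta q.\tag{7}$$

**Proof** Run gradient descent without a budget for $3B$ rounds. It agrees with NOGD throughout the first phase, which includes the first $B$ rounds. Call round $t$ *regular* if its model has $-1\le v_t\le2.8$ and $|\Lambda_X|\le0.1$ for all clouds $X$. Let $\zeta$ be the first irregular round, capped at $3B+1$. In a regular round, every fresh example from $N$ and every fresh negative example from $O$ causes an update.

*Step 1: drift.* Let $\xi_t$ be any one of
$$2-v_t,\qquad v_t-2.5,\qquad L_W-F_t(p_W).$$
Its increments are at most $\eta$ in absolute value. Suppose that $t<\zeta$ and $\xi_t>0$. In the expected increment, the two labels of $N$ cancel. Sites and repeated points of $O,N,W$ contribute $o(1)$. The other contributions are as follows.

- If $v_t<2$, then $O$ raises $v$ by $\delta^3\eta/6$ in expectation, and $W,Z$ can only raise it.
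- If $v_t>2.5$, then $O$ lowers $v$ by $\delta^3\eta/6$, and $W,Z$ cause no updates. This includes repeated points of $Z$, whose margin exceeds that of fresh ones.
- If $F_t(p_W)<L_W$, then $W$ raises $F(p_W)$ by at least $\delta^3\eta/3$. The cloud $O$ lowers it by at most $\delta^3\eta/6$, and $Z$ can only raise it.

The expected increment of $\xi_t$ is therefore at most $-2\gamma\eta$, where $\gamma=\delta^3/20$.

Let $u_t=\mathbb E[e^{\gamma\xi_t/\eta}\mathbf 1\{t\le\zeta\}]$. When $\xi_t>0$, use $e^z\le1+z+z^2$ for $|z|\le1$. When $\xi_t\le0$, use $e^{\gamma\xi_{t+1}/\eta}\le2$. This gives $u_{t+1}\le(1-\gamma^2)u_t+2$, and hence
$$\Pr(t\le\zeta,\ \xi_t\ge a)\le e^{-\gamma a/\eta}\big[(1-\gamma^2)^{t-1}e^{\gamma\xi_1/\eta}+2/\gamma^2\big].\tag{8}$$

*Step 2: a good event.* Each of the following seven events has probability at least $0.95$.

1. We have $-1\le v_t\le2.8$ for all $t\le\zeta$. By (8), the failure probability is at most $CBe^{-0.3\gamma/\eta}$, which is small because $B\le\eta^{-3}$.

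2. The number $D$ of rounds $t\le\zeta$ with $v_t\le2-\varepsilon$ or $F_t(p_W)\le2+2\varepsilon$ satisfies
$$D\le C(m+Be^{-\gamma\varepsilon/\eta}).$$
Indeed, the bracket in (8) is at most $C$ once $t-1\ge3/(\gamma\eta)$. At most $Cm$ rounds of the run come earlier, and Markov's inequality applies.

3. No cloud point is drawn twice, except possibly points of $Z$ in (a). This fails with probability $o(1)$.

4. All partial sums of the labels drawn from $N$ are at most $n/100$ in absolute value. The full sum has variance at most $3n/\theta$, and $n\ge1/\eta_0$, so Kolmogorov's inequality applies. With event 3, this gives $g^2|b_N|\le\varepsilon/300$ up to round $\zeta$.

5. At least $B$ updates occur. This is certain if $B\le1/\eta$. Otherwise $B$ is large, and the sites alone give every round a conditional update probability of at least $0.495$.

6. In (b) and (c), the first $B$ rounds contain at least $\delta^3B/5$ negative examples from $O$ and at least $\pi_NB/2$ examples from $N$. The whole run contains at most $4\delta^3B$ examples from $W$ and at most $4\delta^5B$ from $Z$. These counts are binomial with large means, so Chebyshev's inequality applies.

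7. In (b) and (c), at least $k$ sites are each drawn at least $q$ times in the first $B$ rounds. Call a draw *useful* if it hits a site drawn fewer than $q$ times before. Until $k$ sites reach $q$, each draw is useful with probability at least $0.98$. If the event fails, at most $100k(q-1)+k\le0.6B$ draws were useful. By Markov's inequality, this has probability at most $0.02/0.4$.

Assume that all these events hold. The first $q$ draws of a site cause updates, since then $|f|\le\eta(q-1)+o(1)<1$ at that site. It remains to bound the cloud counts.

*Step 3: cases (a) and (b).* By (6) and $B\le25\theta n$, throughout the run
$$|\Lambda_X|\le Cg^2\eta B\le C\theta\varepsilon\le\varepsilon/2.$$
Together with event 1, this gives $\zeta=3B+1$. An update on $Z$ requires $F(p_Z)<2+\varepsilon$, and hence $F(p_W)<2+2\varepsilon$. So $m_Z\le D$. Using $g^2B\le25\theta\varepsilon/\eta$ and (3),
$$g^2m_Z\le C\Big(mg^2+\theta\,\frac\varepsilon\eta\,e^{-\gamma\varepsilon/\eta}\Big)\le C\theta q.$$
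This proves the claim in (a) and the last inequality of (7) in (b). The other inequalities in (b) follow from event 6, since $p_W=p_N$, $s=g$ and $\pi_N=\delta$.

*Step 4: case (c).* Here $\varepsilon\ge\theta\eta^{2/3}$ and $B\le\eta^{-3}$, so $D\le C/\eta$. The next estimates hold for all models up to and including round $\zeta$.

Since $b_W,b_Z\ge0$, (6) gives $\Lambda_W\ge g^2b_W-\varepsilon$. After $15n$ updates on $W$ we therefore have $\Lambda_W\ge4\varepsilon$, and any further update on $W$ requires $v<2-\varepsilon$. Thus $W$ causes at most $15n+1+D\le Cn$ updates, and $g^2b_W\le C\varepsilon$. By (6) and (4),
$$\Lambda_Z-\Lambda_W\ge-2\tau^2b_W-3g^2|b_N|\ge-C\varepsilon^{3/2}-\varepsilon/100\ge-\varepsilon.$$
As in Step 3, $Z$ causes at most $D$ updates, so $b_Z\le C$. Consequently $|\Lambda_X|\le C(\varepsilon+s^2)\le0.1$ for all $X$. Together with event 1, this gives $\zeta=3B+1$.

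We have shown that $m_W\le Cn$ and $m_Z\le C/\eta$. Event 6 and $B\ge n/\theta^2$ give $m_*\ge n/(2\theta)$. Now (3) and (4) imply (7) for small $\theta$. ∎

### 5.3 The Effect of Truncation

**Lemma 5** *In (b) and (c), assume the conclusion of Lemma 4. If $f\in V$ has $|v|\le3$ and $|f|\le500k$ at all sites, then $\min\{\Lambda_W,\Lambda_Z\}\le\varepsilon/2$.*

**Proof** Write $K=K_0+E$, where $K_0$ is block diagonal. It has one block $G$ for all cloud landmarks, and one all-ones block for each stored site. By (5), $\|E\|\le B\omega$. Since $K_0$ has $k$ eigenvalues of size at least $q$, the $k$ leading eigenvalues of $K$ are at least $0.95q$. Let $\Pi$ project onto the corresponding eigenvectors, and write $f=\sum_i\alpha_i\kappa(\hat x_i,\cdot)$ with $\alpha=\Pi\alpha$.

The block $G$ is the positive semidefinite matrix $(e^{\langle p_i,p_j\rangle}/(L_iL_j))_{ij}$ plus a diagonal matrix. The latter has entries $d_X=1-e^{\|p_X\|^2}/L_X^2$ on cloud $X$. By (3),
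$$d_O=\tfrac34,\qquad d_W,d_Z\in[\tfrac34,\tfrac34+\varepsilon],\qquad d_N\in[\tfrac34,\tfrac89].$$
In particular, $A=G-\frac34I$ is positive semidefinite.

For two indices in the same cloud $X$, the difference of their coordinate vectors is an eigenvector of $K$ with eigenvalue $d_X<0.95q$. For two indices at the same site, the eigenvalue is $0$. Hence $\alpha$ is constant on each cloud and each site. By the assumptions on $f$, its site coordinates stay bounded as $\omega\to0$. Let $\nu$ be the norm of its cloud part, and let $\alpha_X$ be its restriction to $X$.

Let $Q$ project onto the eigenvectors of $G$ with eigenvalue at most $0.9q$. The identity $Q\Pi K=K_0Q\Pi+QE\Pi$ gives
$$0.95q\|Q\Pi\|\le0.9q\|Q\Pi\|+B\omega,$$
so $\|Q\Pi\|=o(1)$. On the remaining eigenvectors of $G$, the matrix $A$ has eigenvalues at least $0.15q$. Therefore every vector $u$ supported on the cloud landmarks satisfies
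$$|\langle u,\alpha\rangle|\le\sqrt{7u^\top Au/q}\;\nu+o(1)\|u\|(\nu+1).\tag{9}$$

Let $(X,X')$ be $(W,N)$ or $(Z,O)$, and suppose that $m_X>0$. Take $u=L_X\mathbf 1_X/m_X-L_{X'}\mathbf 1_{X'}/m_{X'}$. By (7), $m_X\le\delta m_{X'}$, and
$$\begin{aligned}m_X\,u^\top Au&\le m_X\big(e^{\|p_X\|^2}+e^{\|p_{X'}\|^2}-2e^{\langle p_X,p_{X'}\rangle}\big)+5\varepsilon+2\frac{m_X}{m_{X'}}\\&\le2m_X\|p_X-p_{X'}\|^2+7\delta\le9\delta q.\end{aligned}$$
Multiplying (9) by $\sqrt{m_X}$ gives
$$2\|\alpha_X\|\le3\sqrt\delta\,\|\alpha_{X'}\|+\sqrt{63\delta}\,\nu+o(1)(\nu+1).$$
Hence $\|\alpha_X\|\le6\sqrt\delta\,\nu+o(1)$ for $X\in\{W,Z\}$. This is trivially true when $m_X=0$.

For every cloud, $\sqrt{m_X}\,\|\alpha_X\|=L_X|b_X|$. It follows that
$$\nu\le2(\|\alpha_O\|+\|\alpha_N\|)+o(1)\le\frac{6(|b_O|+|b_N|)}{\sqrt{m_*}}+o(1).$$
Put $\beta=|b_W|+(s/g)^2|b_Z|$. These bounds and (7) give
$$\beta\le100\sqrt\delta\,(|b_O|+|b_N|)+o(1).$$
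Since $v=b_O+b_N+b_W+b_Z+o(1)$, we also have $|b_O|\le3+|b_N|+\beta+o(1)$. With $\delta=10^{-8}$, we conclude that $\beta\le0.1(1+|b_N|)$.

Finally, consider (6) for $\Lambda_W$ and $\Lambda_Z$. In each, the terms in $b_W$ and $b_Z$ total at most $3g^2\beta$ in absolute value. The coefficient of $b_N$ is at least $g^2/2$ in $\Lambda_W$ and at most $-g^2/2$ in $\Lambda_Z$. Whatever the sign of $b_N$,
$$\min\{\Lambda_W,\Lambda_Z\}\le-\tfrac12g^2|b_N|+0.3g^2(1+|b_N|)\le g^2\le\varepsilon/2.\qquad∎$$

### 5.4 Proof of Theorem 2

(i) Take a single point $x$ with $\Pr(y=+1)=2/3$, and write $z_t=f_t(x)$. The projection has no effect. The excess risk of $f_t$ over $\kappa(x,\cdot)$ is at least $|z_t-1|/3$. Since $z_t\le\eta(t-1)$, this is at least $1/6$ for $t\le1+1/(2\eta)$. Moreover, $z_t$ moves by $\eta$ with conditional probability at least $1/3$, so $\mathbb E|z_t-1|+\mathbb E|z_{t+1}-1|\ge\eta/3$. Summing over rounds gives both terms.

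(ii) Choose a case with $\varepsilon=\Omega(\Psi)$. On the event of Lemma 4, at least half of each cloud lies outside the landmark set. Every $f\in V$ then has $R(f)-R(f^*)\ge\delta^5\varepsilon/24$. In (a), this follows from Lemma 3 because $\Lambda_Z=0$. In (b) and (c), it follows from Lemmas 3 and 5.

On the same event, $f_t\in V$ for all $t>3B$. Since $f^*$ minimizes $R$ over all functions, no round has negative excess risk. Hence
$$\mathrm{Reg}\ge\sum_{t=1}^T\mathbb E\big[R(f_t)-R(f^*)\big]\ge\frac{T-3B}2\cdot\frac{\delta^5\varepsilon}{24}\ge\frac{\delta^5\varepsilon T}{192}.\qquad∎$$

*Remark 1.* Part (ii) bounds the risk of every function in $V$, of any norm. It therefore also holds for any other warm start or linear learner on the same features.

## 6. Comparison of Parameter Settings

We now fix $U\ge5$ and let constants depend on it. The worst case is taken over kernels and distributions, and $5\le B\le T/4$. Lu et al. (2016) use $\eta=1/\sqrt T$ in their analysis and $k=B/5$ in their experiments.

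**Corollary 1** *For $\eta=1/\sqrt T$, the worst-case regret has the orders listed in Table 1.*

**Proof** By Theorems 1 and 2, its order is
$$\sqrt T+\min\Big\{\frac T{\sqrt{\min\{B,\sqrt T\}}},\ \frac{T^{3/2}}B+\chi T^{2/3}\Big\}.$$
Comparing the terms gives the four ranges. ∎

**Corollary 2** *With the best step size $\eta\le1$, the worst-case regret is $\Theta(T/\sqrt B)$ for $k=B$. For $k=\lfloor B/5\rfloor$ it is*
$$\Theta\Big(\min\Big\{\frac T{\sqrt B}+T^{2/3},\ \frac T{B^{2/5}}\Big\}\Big).$$
*The latter lower bound holds for all $k\le B/2$. In particular, the best order over all $\eta\le1$, $B\le T/4$ and $k\le B/2$ is $T^{3/5}$.*

**Proof** For the upper bounds, apply Theorem 1 with $\eta=B^{-1/2}$ when $k=B$. Otherwise use the better of $\eta=T^{-2/3}$ and $\eta=B^{-3/5}$.

For the lower bounds, the term $\eta T$ suffices if $\eta>\min\{\eta_0,B^{-1/3}\}$. So assume that Theorem 2(ii) applies. If $k=B$, then $\eta+\min\{m^{-1/2},1/(\eta B)\}\ge B^{-1/2}$. If $k\le B/2$, the worst-case regret is at least a constant times the smaller of
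$$\min\{T,1/\eta\}+\frac T{\sqrt B}+T\sqrt\eta\qquad\text{and}\qquad\frac T{\eta B}+T\eta^{2/3}.$$
These are $\Omega(T/\sqrt B+T^{2/3})$ and $\Omega(T/B^{2/5})$, respectively. ∎

*Remark 2.* A one-line change removes both plateaus: store the first $B$ examples whether or not their loss is positive. Lemma 1 then holds with $m=B$, and the proof of Theorem 1 gives $\mathrm{Reg}\le2U^2/\eta+2\eta T+3UT/\sqrt k$. For $k$ proportional to $B$, this is the familiar rate for uniform landmarks. Truncating to a constant fraction of the budget thus costs a power of $T$ only in combination with selection by the loss.

## 7. Conclusions

We determined the worst-case hinge-loss regret of NOGD on i.i.d. streams, for the landmarks that the algorithm selects. At the standard step size, the regret exceeds the quoted rate by a polynomial factor over a wide range of budgets. Retuning the step size repairs this at full rank. With $k\le B/2$ and $B\le T/4$, no tuning improves on $T^{3/5}$.

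These are worst-case statements, and the hard distributions are high-dimensional, so they do not conflict with the good empirical performance of NOGD. The sharp rates in fixed dimension, and for $B/2<k<B$, remain open.
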